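# On the Size of Tight LP Relaxations for Cardinality Constrained Rational Optimization

Claude

*Autonomous unpublished manuscript*

We study the maximization of a linear rational function over $\{0,1\}$ variables under totally unimodular (TU) packing constraints and one additional constraint that allows at most $K$ items. Let $d$ be the largest number of components in which adjacent extreme points of the TU polytope differ. The natural LP relaxation is tight if $d\le3$, and it loses at most a fraction $1/(K+1)$ if $d=4$. We construct instances with $d=4$ and $O(K^2)$ variables on which reducing this loss to $1/(16K)$ requires $2^{\Omega(K)}$ inequalities. The bound is unconditional and allows auxiliary variables. It applies to every LP relaxation whose feasible region does not depend on the numerator of the objective. Thus, for assortment optimization under the multinomial logit (MNL) model, such relaxations can need size $2^{\Omega(1/\epsilon)}$ to reach accuracy $\epsilon$, even when $d=4$. On these instances an upper bound matches this up to a logarithmic factor in the exponent.

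## 1. Introduction

We study rational optimization under TU packing constraints and one further constraint,

$$
\begin{aligned}
\text{maximize}\quad & \frac{\mathbf a^T\mathbf x}{c_0+\mathbf c^T\mathbf x}\\
\text{subject to}\quad & \mathbf A\mathbf x\le \mathbf b,\quad \boldsymbol\alpha^T\mathbf x\le\gamma,\quad \mathbf x\in\{0,1\}^n .
\end{aligned}\tag{1}
$$

Here $\mathbf A\in\{0,1\}^{m\times n}$ is TU, $\mathbf b$ is integral, all data are nonnegative and $c_0>0$. The main example is MNL assortment optimization, in which the product revenues enter only through $\mathbf a$. Let

$$\mathcal Q=\{\mathbf x\in[0,1]^n \mid \mathbf A\mathbf x\le\mathbf b\},$$

and let $d(\mathcal Q)$ be the largest Hamming distance between adjacent extreme points of $\mathcal Q$.

Avadhanula et al. (2016) prove that, without the additional constraint, a single small LP solves (1) for every $\mathbf a$. For the general problem they introduce $d(\mathcal Q)$ and observe that it bounds the number of fractional components of an extreme point of the relaxation. When $d(\mathcal Q)\le\ell$, their approximation scheme solves $n^{O(\ell/\epsilon)}$ linear programs. We ask how much of the tightness result survives the additional constraint. If only a constant number of components can be fractional, is there a stronger LP of moderate size that is tight, or nearly tight?

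Known lower bounds do not answer this question when the additional constraint has small coefficients. Knapsack polytopes, for which $d(\mathcal Q)=1$, can need exact formulations of exponential size (Pokutta and Van Vyve 2013, Pelleriti and Pokutta 2026). However, dynamic programming gives them a compact formulation when the coefficients are polynomially bounded.

Building on the matching bound of Rothvoss (2017), Cevallos et al. (2018) obtain exponential bounds for TU systems with a parity constraint. Jia et al. (2023) do so for bipartite perfect matchings with a prescribed number of red edges. These are the results closest to ours, but they do not keep the distance between adjacent extreme points bounded. For example, adjacent perfect matchings can differ in an arbitrarily long cycle.

**Our Contributions.** We determine the value of $d(\mathcal Q)$ at which compact tight relaxations cease to exist when the additional constraint is $\sum_i x_i\le K$. A short argument shows that the natural relaxation is tight for $d(\mathcal Q)\le3$ and loses at most $1/(K+1)$ for $d(\mathcal Q)=4$ (Theorem 1).

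Our main result is an explicit family with $d(\mathcal Q)=4$ for which every tight relaxation has size $2^{\Omega(K)}$ (Theorem 2). If the denominator varies by at most a factor of two over the feasible set, the same size is needed to guarantee a loss of $1/(16K)$. We complement this with a relaxation of size $(m+n)^{O(\ell/\epsilon)}$ and loss $\epsilon$ for all instances of (1) with $d(\mathcal Q)\le \ell$ (Theorem 3).

The lower bound concerns one feasible region that must serve all numerators $\mathbf a$, as in the tightness theorem of Avadhanula et al. (2016). It does not bound the running time of algorithms that choose their linear programs after seeing $\mathbf a$.

**Notation.** Vectors and matrices are in bold, and $[n]=\{1,\dots,n\}$. We identify a set of items with its incidence vector and write $|\mathbf x|=\sum_i x_i$. The convex hull of the feasible solutions of (1) is $\mathcal Q_I$. It is down-closed: if $\mathbf 0\le\mathbf y\le\mathbf x\in\mathcal Q_I$, then $\mathbf y\in\mathcal Q_I$. The optimal value of (1) is $\mathrm{OPT}(\mathbf a)$. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

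**Outline.** Section 2 defines relaxations and analyzes the natural one. Section 3 proves the lower bound, and Section 4 applies it to assortment optimization. Section 5 gives the upper bound for a general additional constraint.

## 2. Cardinality Constrained Rational Optimization: LP Relaxations

The substitution of Charnes and Cooper (1962),

$$(\mathbf p,p_0)=\Phi(\mathbf x)=\frac{(\mathbf x,1)}{c_0+\mathbf c^T\mathbf x},$$

turns the objective of (1) into $\mathbf a^T\mathbf p$.

An *LP relaxation of size $R$* is a set $\mathcal R\subseteq\mathbb R^{n+1}$ with two properties. It contains $\Phi(\mathbf x)$ for every feasible $\mathbf x$, and it is an affine image of a polyhedron described by $R$ inequalities and any number of equations. It may depend on all data except $\mathbf a$. We call it *$\lambda$-tight* if

$$\lambda\cdot\sup\{\mathbf a^T\mathbf p\mid(\mathbf p,p_0)\in\mathcal R\}\le \mathrm{OPT}(\mathbf a)\qquad\text{for all }\mathbf a\ge\mathbf 0,$$

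and *tight* if this holds with $\lambda=1$. We refer to $1-\lambda$ as the loss.

Let $\hat{\mathcal Q}=\{\mathbf x\in\mathcal Q\mid\boldsymbol\alpha^T\mathbf x\le\gamma\}$. The natural relaxation, used by Avadhanula et al. (2016), is

$$\hat{\mathcal P}=\Phi(\hat{\mathcal Q})=\left\{(\mathbf p,p_0)\;\middle|\;\mathbf A\mathbf p\le p_0\mathbf b,\ \ \boldsymbol\alpha^T\mathbf p\le p_0\gamma,\ \ c_0p_0+\mathbf c^T\mathbf p=1,\ \ 0\le p_i\le p_0\ \forall i\right\}.$$

### 2.1. Guarantee of the natural relaxation

**Theorem 1.** *Let the additional constraint be $|\mathbf x|\le K$ for an integer $K\ge1$, and let $d(\mathcal Q)\le\ell$ with $\ell\ge3$. Then $\hat{\mathcal P}$ is $\frac{K}{K+\ell-3}$-tight. In particular, it is tight when $d(\mathcal Q)\le3$.*

We first reduce tightness to an inclusion between polytopes.

**Lemma 1.** *Let $0<\lambda\le1$ and $\mathcal D\subseteq[0,1]^n$ satisfy $\lambda\mathcal D\subseteq\mathcal Q_I$. Then $\lambda\,\mathbf a^T\mathbf p\le\mathrm{OPT}(\mathbf a)$ for all $(\mathbf p,p_0)\in\Phi(\mathcal D)$ and $\mathbf a\ge\mathbf 0$.*

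PROOF. The linear inequality $\mathbf a^T\mathbf y\le\mathrm{OPT}(\mathbf a)(c_0+\mathbf c^T\mathbf y)$ holds on $\mathcal Q_I$. For $\mathbf x\in\mathcal D$, taking $\mathbf y=\lambda\mathbf x$ gives $\lambda\mathbf a^T\mathbf x\le\mathrm{OPT}(\mathbf a)(c_0+\mathbf c^T\mathbf x)$. □

PROOF OF THEOREM 1. Let $X,X'$ be adjacent extreme points of $\mathcal Q$. If $X\subset X'$, then $|X'\setminus X|=1$. Indeed, moving one item from $X'$ to $X$ would otherwise give two other integral points of $\mathcal Q$ with the same midpoint. If neither set contains the other, their cardinalities differ by at most $\ell-2$. In both cases, therefore, the difference is at most $\ell-2$.

A fractional extreme point of $\hat{\mathcal Q}$ lies between adjacent extreme points $\mathbf x^-,\mathbf x^+$ of $\mathcal Q$ with $|\mathbf x^-|<K<|\mathbf x^+|$. Hence $|\mathbf x^+|\le K+\ell-3$. Averaging the $K$-element subsets of $\mathbf x^+$ shows that $(K/|\mathbf x^+|)\,\mathbf x^+\in\mathcal Q_I$. Since $\mathbf x^-\in\mathcal Q_I$ and $\mathcal Q_I$ is down-closed, we get $\frac{K}{K+\ell-3}\hat{\mathcal Q}\subseteq\mathcal Q_I$. Now apply Lemma 1. □

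## 3. An Exponential Lower Bound for $d(\mathcal Q)=4$

**Theorem 2.** *For an integer $q\ge1$, let $N=4q+3$, $K=10q+6$ and $n=2N^2+4N$. There is a system $\mathbf A\mathbf x\le\mathbf b$ with a $\{0,1\}$ TU matrix, $n$ variables, at most $n$ rows and $d(\mathcal Q)=4$ for which the following holds.*

*Let the additional constraint be $|\mathbf x|\le K$. Let $c_0>0$, $\mathbf c\ge\mathbf 0$ and $\kappa\ge1$ satisfy $c_0+\mathbf c^T\mathbf x\le\kappa c_0$ for every feasible $\mathbf x$. Then every $\left(1-\frac1{8\kappa K}\right)$-tight LP relaxation has size at least*

$$\exp\left(\frac{q}{2\cdot10^5}\right)-3 .$$

Every denominator admits some finite $\kappa$. Tight relaxations of these instances therefore have size $2^{\Omega(\sqrt n)}$ whatever the denominator is. We have not optimized the constants.

### 3.1. Proof sketch

The items are grouped into $N$ *stations*, each with an even and an odd resting state. Any two stations can pass together from their even states to their odd states by eleven exchanges, all of which preserve the parity of $|\mathbf x|$. Although every pair of stations is linked, a link can be used only by filling its stations to capacity. This keeps the edges of $\mathcal Q$ short.

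The exchanges yield valid inequalities whose slack counts disagreements between a solution and a test. A small relaxation would give a small nonnegative factorization of these slacks. Such a factorization can barely detect the exchanges at a random pair of stations. We show that it must detect them at one of five overlapping pairs.

Comparing entries with different numbers of disagreements is an idea of Rothvoss (2017). Information-theoretic versions are due to Braun and Pokutta (2015), Göös et al. (2018) and Sinha (2018), and the direct sum step goes back to Bar-Yossef et al. (2004). Section 3.5 adapts this method to a walk of several exchanges.

### 3.2. A polytope with $d(\mathcal Q)=4$

Station $i\in[N]$ has an item set $E_i$. It consists of six inner items $f_i,g_i,g_i',h_i,u_i,v_i$ and two link items $s_{ij},t_{ij}$ for each $j\ne i$. We use the name of an item for its variable. The system $\mathbf A\mathbf x\le\mathbf b$ is

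$$
\begin{aligned}
T_i:&\quad \textstyle\sum_{j\ne i}(s_{ij}+t_{ij})+f_i+g_i+g_i'+h_i\le2,\\
S_i:&\quad \textstyle\sum_{j\ne i}s_{ij}+f_i\le1,\\
U_i:&\quad f_i+g_i+g_i'+u_i\le2,\\
V_i:&\quad g_i+g_i'+h_i+v_i\le2,\\
L_{ij}:&\quad s_{ij}+t_{ij}+s_{ji}+t_{ji}\le3,
\end{aligned}\tag{2}
$$

with four rows for each station and one row $L_{ij}=L_{ji}$ for each pair of stations. We also use the name of a row for its support.

**Lemma 2.** *The matrix of (2) is TU, and $d(\mathcal Q)=4$.*

PROOF. The columns of $u_i$ and $v_i$ are unit vectors, so deleting them does not affect total unimodularity. After the deletion, the sets $T_i,S_i,V_i$ form a laminar family, and the sets $U_i,L_{ij}$ are pairwise disjoint. The incidence matrix of a union of two laminar families is TU (Schrijver 2003, Chapter 41).

Let $\mathbf x,\mathbf x'$ be adjacent extreme points of $\mathcal Q$, let $\mathbf z=\mathbf x'-\mathbf x$, and let $J$ be the support of $\mathbf z$. Call a row *active* if it is tight at both endpoints. A vector supported on $J$ and orthogonal to all active rows is a feasible direction, with either sign, at the midpoint of the edge. It is therefore a multiple of $\mathbf z$. This has two consequences:

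(a) The active rows, restricted to $J$, have rank $|J|-1$.

(b) If the restriction of $\mathbf z$ to a nonempty set $J'\subseteq J$ is orthogonal to all active rows, then $J'=J$.

*Case 1: some active row $L_{ij}$ has $z(s_{ij})+z(t_{ij})\ne0$.* The pair $(s_{ij}+t_{ij},\,s_{ji}+t_{ji})$ equals $(2,1)$ at one endpoint and $(1,2)$ at the other. At the first endpoint, $s_{ij}$ and $t_{ij}$ fill $T_i$. Hence $U_i$, $V_i$ and all $L_{ik}$ with $k\ne j$ are slack there, and are not active. The other endpoint gives the same conclusion for station $j$.

Every active row that meets $T_i\cup T_j$ is thus contained in $T_i\cup T_j$, and (b) gives $J\subseteq T_i\cup T_j$. Within $T_i$, one endpoint is $\{s_{ij},t_{ij}\}$, while the other has one of these two items and at most one further item. So $|J\cap T_i|\le2$. Likewise $|J\cap T_j|\le2$, and $|J|\le4$.

Outside Case 1, the restriction of $\mathbf z$ to any station is orthogonal to all active rows. By (b), $J\subseteq E_i$ for some $i$. Two cases remain.

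*Case 2: some active row $L_{ij}$ meets $J$.* Then $z(s_{ij})=-z(t_{ij})\ne0$. Each endpoint contains one of $s_{ij},t_{ij}$, and so contains at most one of $f_i,g_i,g'_i,h_i$. If $U_i$ is active, it follows that $u_i=1$ at both endpoints. Consequently, if $u_i\in J$, then $u_i$ lies in no active row, and (b) gives $J=\{u_i\}$. The same argument applies to $v_i$. Otherwise $J\subseteq T_i$, and $|J|\le4$ because each endpoint has at most two items in $T_i$.

*Case 3: no active link row meets $J$.* Only $T_i,S_i,U_i,V_i$ contribute to the rank in (a). If at most three of them are active, then $|J|\le4$. Suppose all four are active. Each endpoint has one item in $S_i$ and at least one of $g_i,g'_i,h_i$. Row $T_i$ then forces $g_i+g_i'+h_i=1$ and $t_{ij}=0$ for all $j$, and so $v_i=1$. Thus $J$ contains neither $v_i$ nor any $t_{ij}$. Restricted to $J$, row $T_i$ is the sum of $S_i$ and $V_i$. The rank is at most three, and again $|J|\le4$.

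Finally, $\{g_i,g_i'\}$ and $\{g_i,t_{ij},u_i,v_i\}$ are adjacent. The rows $T_i,U_i,V_i$ are tight at both and have rank three on the four items in which the sets differ. □

### 3.3. Valid inequalities

The resting states of station $i$ are

$$Z_i^0=\{f_i,u_i\},\qquad Z_i^1=\{f_i,u_i,v_i\}.$$

For an ordered pair $(i,j)$, Table 1 lists sets $X^0,\dots,X^{11}\subseteq E_i\cup E_j$ that lead from $Z_i^0\cup Z_j^0$ to $Z_i^1\cup Z_j^1$. Subscripts are omitted. The letters $s,t$ mean $s_{ij},t_{ij}$ at station $i$, and $s_{ji},t_{ji}$ at station $j$.

| $k$ | $X^k\cap E_i$ | $X^k\cap E_j$ | Rows $B_k$, tight at $X^{k-1}$ and $X^k$ |
|---|---|---|---|
| 0 | $f,u$ | $f,u$ | |
| 1 | $f,g$ | $f,u$ | $U_i$ |
| 2 | $g,g'$ | $f,u$ | $T_i$ |
| 3 | $g,t,u,v$ | $f,u$ | $T_i,U_i,V_i$ |
| 4 | $s,t,u,v$ | $f,u$ | $T_i$ |
| 5 | $s,t,u,v$ | $s,u$ | $S_j$ |
| 6 | $s,u,v$ | $s,t,u$ | $L_{ij}$ |
| 7 | $f,u,v$ | $s,t,u$ | $S_i$ |
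| 8 | $f,u,v$ | $g,t,u$ | $T_j$ |
| 9 | $f,u,v$ | $g,h,u$ | $T_j$ |
| 10 | $f,u,v$ | $g,u,v$ | $V_j$ |
| 11 | $f,u,v$ | $f,u,v$ | $U_j$ |

**Table 1** A walk between the resting states of two stations.

Every listed set satisfies (2). The first three have four items, and the others have six. If the stations are partitioned into pairs and single stations, then any choice of listed sets on the pairs and resting states on the single stations also satisfies (2). This is because no link between different parts is used.

We now define affine functions called *local tests*. For a station $i$ and $\beta\in\{0,1\}$, let

$$\eta_i^\beta(\mathbf x)=\sum_{e\in Z_i^\beta}(1-x_e)+\sum_{e\in E_i\setminus Z_i^\beta}x_e .$$

For an ordered pair $(i,j)$, let $\tau^0=\eta_i^0+\eta_j^0$ and $\tau^{12}=\eta_i^1+\eta_j^1$. For $1\le k\le11$, let

$$\tau^k(\mathbf x)=\sum_{e\in X^{k-1}\cap X^k}(1-x_e)+\sum_{e\in(E_i\cup E_j)\setminus(X^{k-1}\cup X^k)}x_e+\sum_{r\in B_k}\big(b_r-(\mathbf A\mathbf x)_r\big).$$

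Local tests take nonnegative integer values at integral points of $\mathcal Q$. At such a point, $\tau^k$ with $1\le k\le11$ vanishes exactly when the restriction to $E_i\cup E_j$ is $X^{k-1}$ or $X^k$. To see this, note that the first two sums fix all items on which these two sets agree. For $k\ne3$, the row in $B_k$ then selects exactly one of the two exchanged items. For $k=3$, the three rows give $t_{ij}=u_i=v_i=1-g_i'$.

In particular, each of $\tau^0,\dots,\tau^{12}$ vanishes only when its two stations together hold an even number of items.

A *global test* $\sigma$ is a sum of local tests, one for each part of a partition of $[N]$ into ordered pairs and three single stations, where the single stations receive $\eta^1$. We regard global tests as functions, so different partitions may give the same test. Let $\Sigma$ be the set of global tests.

**Lemma 3.** *For each $\sigma\in\Sigma$ there are $\mathbf w_\sigma\ge\mathbf 0$ and $0\le W_\sigma\le\frac72K$ such that*

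$$W_\sigma-\mathbf w_\sigma^T\mathbf x=\sigma(\mathbf x)-1+K-|\mathbf x|\qquad\text{for all }\mathbf x,\tag{3}$$

*and this quantity is nonnegative at every feasible solution.*

PROOF. Every variable has coefficient at most one in $\sigma$, so the vector $\mathbf w_\sigma$ defined by (3) is nonnegative. The constant term of a local test is at most nine for a pair and at most three for a single station. Therefore $W_\sigma=K-1+\sigma(\mathbf 0)$ lies between $0$ and $K+5N\le\frac72K$.

At a feasible solution, $\sigma(\mathbf x)$ and $K-|\mathbf x|$ are nonnegative integers. If $\sigma(\mathbf x)=0$, then $|\mathbf x|$ is odd. Since $K$ is even, the two integers cannot both vanish. □

### 3.4. From relaxations to factorizations

Let $\mathcal X$ be the set of feasible solutions with exactly $K$ items, and define

$$\mathbf M(\mathbf x,\sigma)=\sigma(\mathbf x)-\tfrac12,\qquad\mathbf x\in\mathcal X,\ \sigma\in\Sigma .$$

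The next lemma carries the factorization argument of Yannakakis (1991) and Braun et al. (2015) over to the rational objective.

**Lemma 4.** *Under the assumptions of Theorem 2, if a $\left(1-\frac1{8\kappa K}\right)$-tight relaxation has size $R$, then $\mathbf M$ has nonnegative rank at most $R+3$.*

PROOF. Put $\delta=1/(8\kappa K-1)\le1/(7\kappa K)$. For $\sigma\in\Sigma$, choose

$$\theta=W_\sigma/c_0,\qquad\mathbf a=\mathbf w_\sigma+\theta\mathbf c\ge\mathbf 0 .$$

By Lemma 3, every feasible $\mathbf x$ satisfies

$$\frac{\mathbf a^T\mathbf x}{c_0+\mathbf c^T\mathbf x}=\theta-\frac{W_\sigma-\mathbf w_\sigma^T\mathbf x}{c_0+\mathbf c^T\mathbf x}\le\theta .$$

Hence $\mathbf a^T\mathbf p\le(1+\delta)\theta$ is valid for the relaxation. By Farkas' lemma, on the defining polyhedron the slack of this inequality is a nonnegative constant plus a nonnegative combination of the $R$ defining slacks. The coefficients depend only on $\sigma$.

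For each $\mathbf x\in\mathcal X$, fix a preimage of $\Phi(\mathbf x)$ in that polyhedron. Evaluate the identity there and multiply by $c_0+\mathbf c^T\mathbf x$. Writing $D(\mathbf x)=1+\mathbf c^T\mathbf x/c_0$ and using (3), we find that the matrix with entries

$$\sigma(\mathbf x)-1+\delta W_\sigma D(\mathbf x)$$

has nonnegative rank at most $R+1$. Adding the matrices with entries $\delta W_\sigma(\kappa-D(\mathbf x))$ and $\frac12-\delta\kappa W_\sigma$ gives $\mathbf M$. Both added matrices are nonnegative and have rank at most one. □

### 3.5. The nonnegative rank of $\mathbf M$

We need a bilinear form of the odd cycle inequality for stable sets.

**Lemma 5.** *If $0\le\phi_k\le F$ and $0\le\psi_k\le G$ for $k\in\mathbb Z_5$, then*

$$\sum_k\phi_k\psi_k\le2FG+\sum_k\phi_k\psi_{k+1}.$$

PROOF. The case $FG=0$ is trivial, so we may scale to $F=G=1$. Both sides are affine in each variable, so it suffices to consider values in $\{0,1\}$. Let $Y=\{k\mid\phi_k=\psi_k=1\}$. The left side is $|Y|$. The last sum is at least the number of edges of the five-cycle inside $Y$, which is at least $|Y|-2$. □

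**Lemma 6.** *The nonnegative rank $r$ of $\mathbf M$ satisfies $\ln r\ge q/(2\cdot10^5)$.*

PROOF. Write

$$\mathbf M(\mathbf x,\sigma)=\sum_{\rho=1}^rF_\rho(\mathbf x)G_\rho(\sigma),\qquad F_\rho,G_\rho\ge0 .$$

For an ordered pair of stations, define 24 *configurations*, each consisting of a set and a test:

$$\omega_{2k}=(X^k,\tau^k),\qquad\omega_{2k+1}=(X^k,\tau^{k+1}),\qquad k=0,\dots,11 .$$

In each configuration the test vanishes at the set. Consecutive configurations differ only in the set or only in the test.

*Step 1: a random entry.* Partition stations $1,\dots,2q+3$ uniformly at random into a triple $H$ and ordered pairs $\pi_1,\dots,\pi_q$. Independently for each $j\in[q]$, choose a uniform $\xi_j\in[23]$ and an independent uniform bit $\beta_j$. Give $\pi_j$ the configuration $\omega_{\xi_j-\beta_j}$. Give each station of $H$ the set $Z^0$ and the test $\eta^1$.

The other $2q$ stations form $q$ fixed ordered *reserve pairs*, which all receive the test $\tau^3$. Suppose the first $2q+3$ stations hold $2(2q+3)+2\nu$ items, so that $0\le\nu\le q$. Give the first $\nu$ reserve pairs the set $X^2$ and the remaining ones the set $X^3$.

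This produces $\mathbf x\in\mathcal X$ and $\sigma\in\Sigma$ with $\sigma(\mathbf x)=3$. Since $\mathbf M(\mathbf x,\sigma)=\frac52$, we may draw an index $\rho\in[r]$ with conditional probability $\frac25F_\rho(\mathbf x)G_\rho(\sigma)$.

Let $\Gamma=(H,(\pi_j,\xi_j)_{j\le q})$, and let $I$ denote mutual information in natural units. The bits are independent given $\Gamma$, so

$$\sum_{j=1}^qI(\beta_j;\rho\mid\Gamma)\le I(\beta_1,\dots,\beta_q;\rho\mid\Gamma)\le\ln r .$$

Permuting the triples $(\pi_j,\xi_j,\beta_j)$ changes neither their joint distribution nor the entry $(\mathbf x,\sigma)$. The summands are therefore equal, and

$$I(\beta_q;\rho\mid\Gamma)\le\frac{\ln r}{q}.\tag{4}$$

*Step 2: restriction to five stations.* Fix $\Lambda=(\pi_j,\xi_j)_{j<q}$. This determines the set $C$ of the five non-reserve stations outside $\pi_1,\dots,\pi_{q-1}$. Given $\Lambda$, the pair $\pi_q$ is a uniform ordered pair in $C$.

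For an ordered pair $\pi$ in $C$, let $X_\pi^k$ consist of $X^k$ on $\pi$ and $Z^0$ on the other three stations of $C$. Let $\tau_\pi^k$ be the sum of $\tau^k$ on $\pi$ and $\eta^1$ on those three stations.

Given $\beta_1,\dots,\beta_{q-1}$, the rules of Step 1 extend any such set $X$ to a solution $\mathbf x\in\mathcal X$. They also extend any such test $\tau$ to a test $\sigma\in\Sigma$. Let $\bar F_\rho(X)$ and $\bar G_\rho(\tau)$ be the averages of $F_\rho(\mathbf x)$ and $G_\rho(\sigma)$ over these bits.

The solution $\mathbf x$, including its reserve part, depends only on the bits with $\xi_j$ even. The test $\sigma$ depends only on the bits with $\xi_j$ odd. The two are thus independent. Moreover, all local tests outside $C$ vanish at $\mathbf x$. Hence

$$\sum_\rho\bar F_\rho(X)\,\bar G_\rho(\tau)=\tau(X)-\tfrac12 .\tag{5}$$

This holds even when $X$ and $\tau$ come from different pairs in $C$.

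For $\omega_\xi=(X^k,\tau^{k'})$, put $P_{\pi,\xi}(\rho)=\bar F_\rho(X_\pi^k)\,\bar G_\rho(\tau_\pi^{k'})$. By (5), each $P_{\pi,\xi}$ has total mass $\frac52$. With $y^+=\max(y,0)$, define

$$\Delta_\pi=\sum_{\xi=1}^{23}\sum_\rho\big(P_{\pi,\xi-1}(\rho)-P_{\pi,\xi}(\rho)\big)^+ .$$

Given $\Gamma$ and $\beta_q$, the law of $\rho$ is $\frac25P_{\pi_q,\xi_q-\beta_q}$. If the laws for the two values of a uniform bit are at total variation distance $y$, then Pinsker's inequality shows that the mutual information is at least $y^2/2$. By (4) and Jensen's inequality, the expected distance is at most $\sqrt{2\ln r/q}$. Since $\xi_q$ is uniform on $[23]$ and independent of $(\Lambda,\pi_q)$,

$$\mathbb E\,\Delta_{\pi_q}\le23\cdot\frac52\sqrt{\frac{2\ln r}{q}} .\tag{6}$$

*Step 3: the mass that survives the walk.* Still for fixed $\Lambda$, let

$$\phi_\pi(\rho)=\min_{0\le k\le11}\bar F_\rho(X_\pi^k),\qquad\psi_\pi(\rho)=\min_{0\le k\le12}\bar G_\rho(\tau_\pi^k).$$

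Fix $\rho$, go through $\omega_0,\dots,\omega_{23}$, and track the product of the smallest $\bar F_\rho$ value and the smallest $\bar G_\rho$ value seen so far. This product starts at $P_{\pi,0}(\rho)$ and ends at $\phi_\pi(\rho)\psi_\pi(\rho)$.

In step $\xi$, one factor changes from some value $y$ to $y'$, while the other keeps its value $z$. The running minimum of the first drops by at most $(y-y')^+$, and the running minimum of the second is at most $z$. The product therefore drops by at most

$$(yz-y'z)^+=\big(P_{\pi,\xi-1}(\rho)-P_{\pi,\xi}(\rho)\big)^+.$$

Summing over the steps and over $\rho$ gives

$$\sum_\rho\phi_\pi(\rho)\psi_\pi(\rho)\ge\frac52-\Delta_\pi .\tag{7}$$

*Step 4: five overlapping pairs.* The set $X_*=X_\pi^0$ places $Z^0$ on all five stations of $C$, and the test $\tau_*=\tau_\pi^{12}$ places $\eta^1$ on all five. Neither depends on $\pi$, and $\tau_*(X_*)=5$. Thus

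$$\phi_\pi(\rho)\le\bar F_\rho(X_*),\qquad\psi_\pi(\rho)\le\bar G_\rho(\tau_*),\qquad\sum_\rho\bar F_\rho(X_*)\bar G_\rho(\tau_*)=\frac92 .\tag{8}$$

Now let $\pi,\pi'$ be disjoint pairs in $C$, and evaluate $\tau_{\pi'}^0$ at $X_\pi^{11}$. On $\pi$ the sets are $Z^1$ and the tests are $\eta^1$. On $\pi'$ they are $Z^0$ and $\eta^0$. Only the fifth station contributes, and it contributes one. By (5),

$$\sum_\rho\phi_\pi(\rho)\psi_{\pi'}(\rho)\le\frac12 .\tag{9}$$

Order $C$ as $(i_0,\dots,i_4)$ and let $\pi^{(k)}=(i_{2k},i_{2k+1})$, with indices modulo five. The pairs $\pi^{(k)}$ and $\pi^{(k+1)}$ are disjoint for every $k\in\mathbb Z_5$. Apply Lemma 5 to $\phi_{\pi^{(k)}}(\rho)$ and $\psi_{\pi^{(k)}}(\rho)$, sum over $\rho$, and use (7)–(9). We obtain

$$5\cdot\frac52-\sum_k\Delta_{\pi^{(k)}}\le2\cdot\frac92+5\cdot\frac12,\qquad\text{that is,}\qquad\sum_k\Delta_{\pi^{(k)}}\ge1 .$$

For a uniform ordering of $C$, each $\pi^{(k)}$ has the same law as $\pi_q$ given $\Lambda$. Averaging over the ordering and over $\Lambda$ gives $\mathbb E\,\Delta_{\pi_q}\ge\frac15$. Together with (6), this yields

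$$\ln r\ge\frac{2q}{575^2}\ge\frac q{2\cdot10^5}. \qquad\square$$

Theorem 2 follows from Lemmas 2, 4 and 6.

## 4. Application: MNL Assortment Optimization

In the MNL model, let $c_i>0$ be the attraction parameter of product $i$, let $c_0$ be that of the no-purchase option, and let $r_i\ge0$ be the revenue of product $i$. The expected revenue of an assortment is the objective of (1) with $a_i=r_ic_i$.

A relaxation in our sense may depend on the choice model and on the constraints, and it must serve all revenue vectors. The condition on $\kappa$ in Theorem 2 says that the no-purchase probability is always at least $1/\kappa$.

**Corollary 1.** *For every sufficiently small $\epsilon>0$, there is an MNL instance with $O(1/\epsilon^2)$ equally attractive products, $O(1/\epsilon^2)$ TU packing constraints with $d(\mathcal Q)=4$, and one cardinality constraint, for which every $(1-\epsilon)$-tight LP relaxation has size $2^{\Omega(1/\epsilon)}$.*

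PROOF. Take the largest $q$ with $K=10q+6\le1/(16\epsilon)$, and use the system (2). Set $c_i=1$ for all products and $c_0=K$. Then $\kappa=2$ is admissible, and a $(1-\epsilon)$-tight relaxation is $\left(1-\frac1{16K}\right)$-tight. Theorem 2 applies with $q=\Theta(1/\epsilon)$. □

On the same instances, Theorem 1 shows that the natural relaxation loses at most $1/(K+1)$ with $O(K^2)$ inequalities. Its guarantee is therefore optimal, up to a factor of 16, among all LP relaxations of size $2^{o(K)}$.

## 5. An Upper Bound for More General Constraints

We finally show that the enumeration depth $\lceil\ell/\epsilon\rceil$ of Avadhanula et al. (2016) also suffices for a single relaxation that is independent of $\mathbf a$. We enumerate the heaviest items of a solution rather than the most profitable ones. This follows the disjunctive knapsack relaxations of Bienstock (2008) and Pritchard (2010).

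**Theorem 3.** *Let $\ell\ge1$ be an integer and $0<\epsilon<1$. Every instance of (1) with $d(\mathcal Q)\le\ell$ has a $(1-\epsilon)$-tight LP relaxation of size $O\big((m+n)(n+1)^{\lceil\ell/\epsilon\rceil}\big)$.*

PROOF. Order the items so that $\alpha_1\ge\dots\ge\alpha_n$, and put $k=\lceil\ell/\epsilon\rceil$. For a feasible set $Y$ with $|Y|<k$, let $\mathcal D_Y$ be the single point $Y$. For a feasible set with $|Y|=k$, let

$$\mathcal Q_Y=\{\mathbf x\in\mathcal Q\mid x_i=1\text{ for }i\in Y,\ \ x_i=0\text{ for }i\notin Y\text{ with }i<\max Y\},\qquad\mathcal D_Y=\mathcal Q_Y\cap\hat{\mathcal Q}.$$

The convex hull $\mathcal D$ of all these polytopes contains every feasible solution.

A fractional extreme point of $\mathcal D_Y$ lies on an edge $[\mathbf x^-,\mathbf x^+]$ of the face $\mathcal Q_Y$, where $\mathbf x^-$ is feasible. At most $\ell$ items belong to $\mathbf x^+$ but not to $\mathbf x^-$, and none of them is heavier than any item of $Y$. Deleting any $\ell$ items of $Y$ from $\mathbf x^+$ therefore gives a feasible solution. The average of these solutions dominates $(1-\ell/k)\,\mathbf x^+$. Since $\mathcal Q_I$ is down-closed, $(1-\epsilon)\mathcal D\subseteq\mathcal Q_I$.

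There are at most $(n+1)^k$ sets $Y$. By the union construction of Balas (1979), $\mathcal D$ is the projection of a polytope with $O((m+n)(n+1)^k)$ inequalities. In that description, rename $\mathbf x$ as $\mathbf p$, multiply the right-hand sides by $p_0\ge0$, and add $c_0p_0+\mathbf c^T\mathbf p=1$. Boundedness excludes $p_0=0$, so the new system projects onto $\Phi(\mathcal D)$. By Lemma 1, it is $(1-\epsilon)$-tight. □

For the instances of Corollary 1, the smallest $(1-\epsilon)$-tight relaxation thus has size between $2^{\Omega(1/\epsilon)}$ and $2^{O((1/\epsilon)\log(1/\epsilon))}$. In particular, already for $\ell=4$, the bound in Theorem 3 cannot be made polynomial in $m$, $n$ and $1/\epsilon$. Any bound of the form $(m+n)^{\zeta(\epsilon)}$ must have

$$\zeta(\epsilon)=\Omega\!\left(\frac{1}{\epsilon\log(1/\epsilon)}\right).$$

Our results do not determine the optimal dependence on $\ell$, and they do not exclude relaxations of size $2^{O(1/\epsilon)}\,\mathrm{poly}(m,n)$ for fixed $\ell$.
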